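\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\W}{{\bm W}}
\newcommand{\w}{{\bm w}}
\newcommand{\x}{{\bm x}}
\newcommand{\z}{{\bm z}}
\newcommand{\uu}{{\bm u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title[A short proof of global convergence]
{A Short Proof of Global Convergence in Neural Network Training for Classifying Data in Orthogonal Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the convergence theorems of Long, Yin and Xin for a two-layer ReLU network trained on classes that occupy orthogonal subspaces. These theorems say that the population hinge loss tends to zero along every bounded gradient descent trajectory with an active initialization. The original analysis treats networks with and without bias by two different methods. We treat both at once, from two observations: (1) the growth of the weight norms forces the expected product of loss and activation to tend to zero; (2) on a connected support, this product vanishes identically only if one of its factors does. The argument needs no smoothness and no volume estimate, and it allows every step size and all nonnegative biases. The class subspace must have dimension at least two. The original proofs use this condition too, and we show that the theorems fail without it.
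\end{abstract}

\maketitle

\section{Introduction}
Gradient descent trains neural networks to small loss even though the objective is neither convex nor smooth. For very wide networks, this can be explained by showing that the weights stay close to their initial values; see for example \cite{du}. For networks of moderate width the weights travel far, and convergence proofs rely on structure in the data, such as linear separability \cite{bru,wang}.

Long, Yin and Xin \cite{lyx} studied a model which is not linearly separable: each class fills a spherical shell in its own subspace, and the subspaces are mutually orthogonal. Their main results \cite[Theorems 3.1 and 3.2]{lyx} state that bounded gradient descent iterates drive the hinge loss and the classification error of a class to zero, provided that some neuron voting for the class is active at the start. The purpose of this paper is to prove both results by one elementary argument.

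\subsection{Prior Works and Our Contributions}
There are two separate proofs in \cite{lyx}. For positive biases with sum less than one, the authors estimate the measure of neighborhoods of level sets to show that the gradient is Lipschitz. They then apply the descent inequality with a small step size and classify the critical points. For zero bias, they divide the iterations according to whether the convex hull of the weight directions contains the origin in its interior. They bound the growth of the weights in each case, by means of spherical caps and hyperplane sections of the density. We are not aware of another proof of these theorems.

We borrow three ideas from \cite{lyx}. The first is the projection onto a class subspace (Lemma 4.1 there). The second is that the neurons voting for the correct class have nondecreasing norms, whose increments telescope (Lemma 5.1 and Propositions 3 and 4 there, for zero bias). The third is the alternative, at a critical point, between zero loss and zero activation (proof of Proposition 1 there). The closest argument in outline is in the sequel \cite{lyx2} on quantized networks. There, norm growth shows that a coarse gradient tends to zero, and an accumulation point is shown to classify perfectly if its weight directions are distinct. Pairing the gradient with the weight in order to compute norm growth is standard for homogeneous networks \cite{lyu}. Weight growth is also used to bound the cumulative loss in the three-point logistic model of \cite{nguyen}.

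Our simplification lies in the quantity that is passed to the limit. The gradient contains indicator functions, and its continuity is delicate. We use instead the expectation of \emph{loss times activation}, which is dominated by the norm increments and is plainly continuous in the weights. Our contributions are as follows.
\begin{itemize}
\item We prove both main theorems of \cite{lyx} from the Cauchy--Schwarz inequality, compactness, and the connectedness of a shell. No result of \cite{lyx} is assumed.
\item We remove the restrictions on the step size and on the sum of the biases.
\item As a supplement, we show that the same inequality bounds the length of the slow phase, that the losses are summable, and that the weights converge.
\item We settle the case of a one-dimensional class, which the statements in \cite{lyx} do not exclude although the proofs do.
\end{itemize}

\noindent{\bf Organization.} Section 2 describes the model. Section 3 derives the theorem from two short lemmas, which are proved in section 4; the proof is complete at that point. Section 5 adds quantitative bounds, and section 6 treats one-dimensional classes.
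\medskip

\noindent{\bf Notations.} We write $[n]=\{1,\dots,n\}$, $\sigma(s)=\max\{s,0\}$, and $|\x|$ for the Euclidean norm. A matrix $\W=[\w_1,\dots,\w_k]$ is measured by $|\W|=\sum_j|\w_j|$. A superscript $t$ means evaluation at the iterate $\W^t$.

\section{Problem Setup}
We recall the model of \cite{lyx}. There are $n\geq2$ equally likely classes. Probability and expectation over the input $\x\in\mathbb{R}^d$ of class $i$ are denoted by $\mathbb{P}_i$ and $\E_i$. The data satisfy the following conditions.
\begin{enumerate}
\item {\bf (Orthogonality)} $\mathbb{R}^d$ is the orthogonal sum of subspaces $V_1,\dots,V_n$, of dimensions $d_1,\dots,d_n$.
\item {\bf (Shells)} The input of class $i$ lies almost surely in
\[
S_i=\{\x\in V_i: m_i\leq|\x|\leq M_i\},\qquad 0<m_i<M_i.
\]
\item {\bf (Density)} This input has a density $p_i$ on $V_i$, with $0<p_{\min}\leq p_i\leq p_{\max}$ in the interior of $S_i$.
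\end{enumerate}
The network has $k$ hidden neurons, with trainable weights $\W\in\mathbb{R}^{d\times k}$, fixed biases $b_j\geq0$ and fixed output weights $v_{r,j}$. Its pre-activations and outputs are
\[
h_j=\inner{\w_j}{\x}-b_j,\qquad f_r=\sum_{j=1}^k v_{r,j}\,\sigma(h_j),\quad r\in[n].
\]
The prediction $\hat y(\W;\x)$ is an index maximizing $f_r$, with ties broken in any way. The next assumption is in force throughout.

\begin{assumption}\label{v}
All entries of the $n\times k$ matrix $(v_{r,j})$ equal $\pm v$ for some $v>0$. Each row has at least one positive entry, and each column has at most one.
\end{assumption}

The population hinge loss is
\[
l(\W)=\frac1n\sum_{i=1}^n l_i(\W),\qquad l_i(\W)=\E_i\Big[\sum_{r\neq i}\sigma(1-f_i+f_r)\Big],
\]
and gradient descent with step size $\eta>0$ reads
\begin{equation}\label{gd}
\W^{t+1}=\W^t-\eta\nabla l(\W^t).
\end{equation}
As in \cite{lyx}, the gradient is given by the chain rule with $\sigma'(0)=0$:
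\begin{equation}\label{grad}
\nabla_{\w_j}l_i(\W)=-\sum_{r\neq i}(v_{i,j}-v_{r,j})\,\E_i\big[\ind{f_i<f_r+1}\ind{h_j>0}\,\x\big].
\end{equation}
The main theorem does not depend on this convention; see Remark \ref{kink}.

From now on we fix a class $i$. Let $J=\{j:v_{i,j}>0\}$ be the set of neurons voting for it, and let $\uu_j$ be the orthogonal projection of $\w_j$ onto $V_i$. We use three functions of $(\W,\x)$, namely the sample loss, the activation and the number of violated margins:
\[
\ell=\sum_{r\neq i}\sigma(1-f_i+f_r),\qquad g=2v\sum_{j\in J}\sigma(h_j),\qquad N=\sum_{r\neq i}\ind{f_i<f_r+1}.
\]
Let $r\neq i$. By Assumption \ref{v}, $v_{i,j}-v_{r,j}$ equals $2v$ for $j\in J$, and $0$ or $-2v$ otherwise. Hence $-2vM_i|\W|\leq f_i-f_r\leq g$ on $S_i$. Consequently, on $S_i$,
\begin{gather}
g<1\quad\Longrightarrow\quad N=n-1\ \text{ and }\ \ell>0,\label{gap}\\
|\W|\leq R\quad\Longrightarrow\quad \ell\leq CN,\ \text{ where } C=1+2vM_iR.\label{count}
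\end{gather}

\section{Main Results}
The following theorem covers networks with and without bias.

\begin{theorem}\label{main}
Let $d_i\geq2$, and let $\eta>0$ and $b_1,\dots,b_k\geq0$ be arbitrary. Suppose that the iterates \eqref{gd} satisfy $|\W^t|\leq R$ for all $t$, and that $|\inner{\w_{j_0}^0}{\x_0}|>b_{j_0}$ for some $j_0\in J$ and $\x_0\in S_i$. Then
\[
\lim_{t\to\infty}l_i(\W^t)=0\qquad\text{and}\qquad\lim_{t\to\infty}\mathbb{P}_i\big[\hat y(\W^t;\x)\neq i\big]=0.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{growth}, for each $j\in J$ the norm $|\uu_j^t|$ is nondecreasing and
\[
\frac{2v\eta}{n}\,\E_i\big[N^t\sigma(h_j^t)\big]\leq R\,\big(|\uu_j^{t+1}|-|\uu_j^t|\big).
\]
Summing over $j\in J$ and $t\geq0$, and using \eqref{count}, we obtain
\[
\sum_{t\geq0}\E_i[\ell^tg^t]\leq C\sum_{t\geq0}\E_i[N^tg^t]\leq\frac{CnR^2}{\eta}<\infty.
\]
Let $\W^*$ be an accumulation point of the iterates. Since $\ell$ and $g$ are jointly continuous and $S_i$ is compact, $\E_i[\ell g]$ is continuous in $\W$, so it vanishes at $\W^*$. Moreover,
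\[
M_i|\uu_{j_0}^*|\geq M_i|\uu_{j_0}^0|\geq|\inner{\w_{j_0}^0}{\x_0}|>b_{j_0},
\]
so $g(\W^*;\cdot)$ is positive at the point $M_i\uu_{j_0}^*/|\uu_{j_0}^*|$ of $S_i$. Lemma \ref{land} now gives $l_i(\W^*)=0$.

Thus the continuous function $l_i$ vanishes at every accumulation point of the bounded sequence $\{\W^t\}$, and therefore $l_i(\W^t)\to0$. A misclassified input has $f_r\geq f_i$ for some $r\neq i$, hence $\ell\geq1$. So the error probability is at most $l_i(\W^t)$.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{lyx} is the case $0<\sum_jb_j<1$ with $\eta$ small, and Theorem 3.2 of \cite{lyx} is the case $b_1=\dots=b_k=0$. The boundedness and initialization hypotheses are the same as there. Of the density condition, we use only that the support of class $i$ is all of $S_i$.
\end{remark}

\begin{remark}
The condition $d_i\geq2$ is not printed in those two theorems, but both proofs in \cite{lyx} need it. Proposition 1 there assumes dimension greater than one for the network restricted to $V_i$, and the proof of Proposition 3 uses two perpendicular directions in $V_i$. Section \ref{one} gives a counterexample to both statements for $d_i=1$, together with the exact replacement.
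\end{remark}

\section{Preliminaries}
\subsection{Decomposition}
Only class $i$ moves the components $\uu_j$, and it pushes those with $j\in J$ outward. A nonnegative bias only strengthens the inequality that expresses this.

\begin{lemma}\label{growth}
For $j\in J$ and $t\geq0$, the iterates \eqref{gd} satisfy $|\uu_j^{t+1}|\geq|\uu_j^t|$ and
\begin{equation}\label{inc}
|\uu_j^t|\,\big(|\uu_j^{t+1}|-|\uu_j^t|\big)\geq\frac{2v\eta}{n}\,\E_i\big[N^t\sigma(h_j^t)\big].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{growth}]
By \eqref{grad}, $\nabla_{\w_j}l_r\in V_r$ for every $r$. Projecting \eqref{gd} onto $V_i$ therefore gives
\begin{equation}\label{update}
\uu_j^{t+1}-\uu_j^t=\frac{2v\eta}{n}\,\E_i\big[N^t\ind{h_j^t>0}\,\x\big].
\end{equation}
Take the inner product with $\uu_j^t$. The Cauchy--Schwarz inequality on the left and $\inner{\uu_j^t}{\x}=h_j^t+b_j\geq h_j^t$ on the right yield \eqref{inc}. Monotonicity follows from \eqref{inc} if $\uu_j^t\neq\bm0$, and is trivial otherwise.
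\end{proof}

\begin{remark}\label{kink}
Another choice of $\sigma'(0)\in[0,1]$ only adds nonnegative terms to the inner product above, so the lemma and the theorem are unchanged. They also hold for the classical gradient whenever it exists. Indeed, replacing $\w_j$ by $\w_j+s\uu_j$ affects only $l_i$, and by dominated convergence the right derivative of $l$ at $s=0$ is $-\frac{2v}{n}\E_i[N\ind{h_j\geq0}(h_j+b_j)]\leq-\frac{2v}{n}\E_i[N\sigma(h_j)]$.
\end{remark}

\subsection{Landscape}
The next lemma takes the place of a classification of critical points.

\begin{lemma}\label{land}
Let $d_i\geq2$ and fix $\W$. If $\E_i[\ell g]=0$ and $g$ is positive somewhere on $S_i$, then $l_i(\W)=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{land}]
The function $\ell g$ is continuous and nonnegative with mean zero, so it vanishes on the support $S_i$. Thus the closed subsets $\{\ell=0\}$ and $\{g=0\}$ of $S_i$ cover $S_i$. They are disjoint by \eqref{gap}. A shell in dimension at least two is connected, so one of them is all of $S_i$. By hypothesis, it is not $\{g=0\}$.
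\end{proof}

\section{Convergence Analysis of the Two Phases}
This section is not needed for Theorem \ref{main}. It shows that the slow and fast phases found in \cite{lyx} can also be read off from \eqref{inc}, by using connectedness at each step instead of in the limit. Under the hypotheses of Theorem \ref{main}, set
\[
\psi^t=\max_{j\in J,\ \uu_j^t\neq\bm0}\frac{\sigma(h_j^t)}{|\uu_j^t|},\qquad
a=\min\Big\{\frac1{2vR},\ M_i-\frac{b_{j_0}}{|\uu_{j_0}^0|}\Big\}>0.
\]
Let $\rho=\min\{a/8,(M_i-m_i)/2\}$, and let $\kappa$ be $p_{\min}$ times the volume of a ball of radius $\rho$ in $V_i$. We define the slow phase to be $T=\{t:\min_{S_i}\psi^t<a/2\}$.

\begin{proposition}\label{phases}
Under the hypotheses of Theorem \ref{main},
\[
|T|\leq\frac{4R}{v\eta a\kappa}\qquad\text{and}\qquad\sum_{t\notin T}l_i(\W^t)\leq\frac{CnR}{v\eta a}.
\]
In particular, $\sum_tl_i(\W^t)<\infty$. Moreover, $\uu_j^t$ converges for every $j\in[k]$.
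\end{proposition}

\begin{proof}[Proof of Proposition \ref{phases}]
Dividing \eqref{inc} by $|\uu_j^t|$ whenever this is nonzero, and summing, we get
\begin{equation}\label{budget}
\sum_{t\geq0}\E_i[N^t\psi^t]\leq\frac{nR}{2v\eta}.
\end{equation}
For $t\notin T$ we have $\psi^t\geq a/2$ on $S_i$. Hence $\sum_{t\notin T}\E_i[N^t]\leq nR/(v\eta a)$, and \eqref{count} gives the second bound.

Now let $t\in T$. The function $\psi^t$ is $1$-Lipschitz on $V_i$, and its maximum on $S_i$ is at least $M_i-b_{j_0}/|\uu_{j_0}^t|\geq a$. As $S_i$ is connected, $\psi^t(\z)=a/2$ for some $\z\in S_i$. On $B=\{\x\in S_i:|\x-\z|\leq a/4\}$ we then have
\[
a/4\leq\psi^t\leq3a/4,\qquad g^t\leq2vR\,\psi^t\leq3/4,
\]
so $N^t=n-1$ on $B$ by \eqref{gap}. Moving $\z$ radially by at most $\rho$, we reach a point with norm in $[m_i+\rho,M_i-\rho]$, and the ball of radius $\rho$ in $V_i$ about that point lies in $B$. Hence $\E_i[N^t\psi^t]\geq(n-1)a\kappa/4$. The first bound follows from \eqref{budget} and $n\leq2(n-1)$.

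Since $T$ is finite, $\sum_t\E_i[N^t]<\infty$. By \eqref{grad}, every $j\in[k]$ satisfies $|\uu_j^{t+1}-\uu_j^t|\leq2v\eta M_i\,\E_i[N^t]/n$, so $\uu_j^t$ converges.
\end{proof}

If the hypotheses hold for all classes, it follows that the whole sequence $\W^t$ converges to a point of zero loss.

To compare with \cite{lyx}, let all biases be zero. The geometric condition there fails at time $t$ when the directions of the $\uu_j^t$, $j\in J$, lie in a closed hemisphere. Then $\psi^t$ vanishes somewhere on $S_i$, so $t\in T$. With the data and $v$ fixed, the number of such times is therefore $O(R^{d_i+2}/\eta)$ as $R\to\infty$, against $O(R^{2d_i+1}/\eta)$ in \cite[Proposition 3]{lyx}. Our bound outside $T$ involves neither the dimension nor the density.

\section{One-Dimensional Classes}\label{one}
When $d_i=1$, the shell $S_i$ consists of two intervals, and one active neuron is not enough.

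\subsection{A Counterexample}
Take $n=d=k=2$. For $i=1,2$, let the input of class $i$ be $s\bm e_i$, where $\bm e_i$ is the $i$-th coordinate vector and $s$ is uniform on $[-2,-1]\cup[1,2]$. Choose $b_1=b_2=b\in[0,\frac12)$ and
\[
(v_{r,j})=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\W^0=\begin{pmatrix}3&1\\1&3\end{pmatrix}.
\]
For $s\geq1$, the correct output exceeds the other by $2s\geq2$, and the sample loss is $0$. For $s\leq-1$, both pre-activations are at most $-1$, and the sample loss is $1$. Hence $l_1=l_2=\frac12$ in a neighborhood of $\W^0$, and the iterates are constant for every $\eta$. All the printed hypotheses of \cite[Theorem 3.1]{lyx} hold if $b>0$, and those of \cite[Theorem 3.2]{lyx} hold if $b=0$, yet the loss does not tend to zero.

\subsection{The Exact Condition}
\begin{proposition}\label{dimone}
Let $d_i=1$ and let the iterates \eqref{gd} be bounded. Then $l_i(\W^t)\to0$ if and only if each of the two intervals of $S_i$ contains a point where $g^0>0$.
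\end{proposition}

\begin{proof}[Proof of Proposition \ref{dimone}]
Identify $V_i$ with $\mathbb{R}$ and let $j\in J$. Only inputs with the sign of $\uu_j^t$ contribute to \eqref{update}. So $\uu_j^t$ keeps its sign and does not shrink, and it never moves if neuron $j$ is inactive on all of $S_i$. If $g^0$ vanishes on one of the intervals $K$, then so does every $g^t$, and $l_i(\W^t)\geq\mathbb{P}_i[K]>0$.

Conversely, suppose that $g^0$ is positive somewhere on each interval. Every accumulation point $\W^*$ satisfies $g(\W^*;\cdot)\geq g^0$ on $S_i$, and $\E_i[\ell g]=0$ at $\W^*$ as in the proof of Theorem \ref{main}. The proof of Lemma \ref{land}, applied to each interval, gives $l_i(\W^*)=0$. Hence $l_i(\W^t)\to0$.
\end{proof}

\section{Conclusions and Future Work}
Convergence in the model of \cite{lyx} follows from two facts. The neurons of the correct class grow as long as they are active on inputs with positive loss, and a connected support cannot be split into a fitted part and an inactive part. It is not necessary to know that the loss decreases from one step to the next.

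As in \cite{lyx}, boundedness of the iterates remains a hypothesis. It would be of interest to determine the widths and initializations for which it holds. Another question is whether the argument extends to subspaces that are not orthogonal, where the other classes contribute to \eqref{update}.

\end{document}
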